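# Parameter Learning of Logic Programs with Overlapping and Cyclic Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato and Kameya proved that the graphical EM algorithm learns the parameters of a logic program under five conditions: uniqueness, finite support, acyclic support, t-exclusiveness and independence. We show that finite support and a structural form of independence suffice for learning in randomized polynomial time. Explanations may overlap, support graphs may have cycles, and switches may take any finite number of exclusive values.

For such programs we give a fully polynomial randomized approximation scheme (FPRAS) for goal probabilities and expected counts. It yields an approximate EM algorithm that, with high probability, increases the likelihood at every update and stops at an ε-stationary point after polynomially many updates.

The class contains both DNNF model counting and two-terminal network reliability, for which approximation schemes were recently found. It also contains networks with arbitrarily dependent outgoing arcs at each vertex, nested to any depth. Independence cannot be dropped from the approximation scheme unless NP = RP, even when the other four conditions hold.

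## 1. Introduction

A parameterized logic program describes a distribution by combining random switches with definite clauses. Its parameters can be learned by the EM algorithm, provided that we can sum over the explanations of an observation. There are usually exponentially many of them.

Sato and Kameya (2001) organize the explanations into a *support graph* and compute the sums by dynamic programming. Their main theorem (Theorem 4.1 there) establishes the correctness of this *graphical EM algorithm* under the five conditions listed above. Two of the conditions exclude very ordinary programs. T-exclusiveness fails when an event has two compatible causes. Acyclic support fails for reachability in a graph with a cycle. Removing either makes exact computation #P-hard, so we ask for approximations. The error must be relative, because observations typically have exponentially small probability.

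Two recent results cover parts of this problem. Meel and de Colnet (2026) gave an FPRAS for DNNF circuits, which correspond to acyclic support graphs with overlapping explanations. Feng, Fu and Guo (2026) gave an FPRAS for reachability in a cyclic graph with independent arcs.

Logic programs raise two further difficulties. First, the values of a switch exclude one another. The arcs leaving a vertex are therefore dependent, and the correlation inequality available for independent arcs is false. Second, a recursive definition can call subgoals that overlap and are themselves recursive. Calling one approximation scheme from another multiplies the running time at every level of nesting.

This paper overcomes both difficulties. Its contributions are

- an independence condition that applies to cyclic support graphs and can be checked in polynomial time,
- an FPRAS for every finite support graph satisfying it (Theorem 4.1), and
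- a learning theorem without uniqueness, acyclic support or t-exclusiveness, which bounds the total learning time (Theorem 5.1).

Section 2 fixes notation, and Section 3 introduces the condition and a normal form. Section 4 develops the approximation scheme, which Section 5 applies to learning. Section 6 gives lower bounds. Section 7 discusses earlier work and limitations, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Programs and Support Graphs

A switch $i$ has a finite value set $V_i$ and a probability vector $\theta_i=(\theta_{i,v})_{v\in V_i}$. A *trial* $(i,n)$ is a random variable with distribution $\theta_i$, and different trials are independent. The atom $\mathtt{msw}(i,n,v)$ says that this trial has value $v$. An *assignment* gives a value to every trial. We write $\mu$ for the product distribution on assignments.

A *support graph* is a finite set of ground clauses
$$\tau\leftarrow B_1,\dots,B_k\qquad(k\ge0),$$
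where $\tau$ is a *table atom* and each conjunct $B_j$ is a table atom or an `msw` atom. The bodies are called *t-explanations*. Finiteness of this set is our finite support condition. Its *size* counts atom occurrences and the values of the switches involved. Its *dependency graph* has an edge from each head to each conjunct of its bodies.

An assignment makes a table atom $G$ true if $G$ is in the least model of the clauses and the true `msw` atoms. The probability of this event is $P(G\mid\theta)$. We take support graphs as given, for example by tabled search.

### 2.2 EM Learning

Let $G_1,\dots,G_T$ be observed goals, each true under some assignment. We wish to maximize
$$L(\theta)=\sum_{t=1}^T\ln P(G_t\mid\theta).$$
This is the log-probability that $G_t$ holds in the $t$-th of $T$ independent runs, for all $t$. Its definition does not require uniqueness.

Let $J_t$ be the set of trials in the support graph of $G_t$. Let $N_i$ count the trials of switch $i$ in $J_1,\dots,J_T$, with multiplicity. We ignore switches with $N_i=0$, and put $N=\sum_iN_i\ge1$ and $\nu=\max_i|V_i|$. For positive $\theta$, the expected counts and the EM update (Dempster, Laird, & Rubin, 1977) are
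$$\eta_{i,v}=\sum_t\sum_{n:(i,n)\in J_t}P(\mathtt{msw}(i,n,v)\mid G_t,\theta),\qquad q_{i,v}=\frac{\eta_{i,v}}{N_i}.\tag{1}$$
Jensen's inequality gives, for positive $\theta'$,
$$L(\theta')-L(\theta)\ge\sum_iN_i\sum_vq_{i,v}\ln\frac{\theta'_{i,v}}{\theta_{i,v}}.\tag{2}$$

The graphical EM algorithm counts only the trials inside an explanation. When it applies, the other trials retain their prior distribution given that explanation. Thus $q_i$ is a convex combination of its update and $\theta_i$, and the two updates have the same positive fixed points.

Write $P(G_t\mid\theta)$ as a sum over assignments to $J_t$. Then $\partial L/\partial\theta_{i,v}=\eta_{i,v}/\theta_{i,v}$. The largest first-order improvement towards any parameter vector $\theta^*$, including those on the boundary, is therefore
$$\operatorname{gap}(\theta)=\max_{\theta^*}\nabla L(\theta)\cdot(\theta^*-\theta)=\sum_iN_i\Bigl(\max_v\frac{q_{i,v}}{\theta_{i,v}}-1\Bigr).\tag{3}$$
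We call $\theta$ *ε-stationary* if $\operatorname{gap}(\theta)\le\varepsilon$.

The local maximization asserted by Sato and Kameya must also be understood in a first-order sense. For the observation that two coins agree, the likelihood is $ab+(1-a)(1-b)$, and exact EM is fixed at the saddle point $a=b=1/2$.

## 3. Support Graphs with Cycles

### 3.1 Motivating Example

Consider a network in which every node has chosen, once, a neighbor to which it forwards messages.

```
deliver(d).
deliver(U) :- msw(next(U),once,W), link(U,W), deliver(W).
```

The subgoal `link(U,W)` uses trials belonging to node `U`, other than its choice of neighbor. It may have overlapping explanations and recursion of its own. Different links from `U` may share trials.

Even if all links work, the usual equations for inside probabilities fail. Suppose that nodes `a` and `b` each forward to the other or to `d`, with equal probability. The equations give probability 1 to `deliver(a)`. Its true probability is $3/4$, because a message that returns to a node meets the same choice again. In general, this program computes the probability that a Markov chain reaches `d` before repeating a state.

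Positive correlation fails too. Let `a` choose as before, and let `b` always forward to `a`. The events "`a` reaches `b`" and "`b` reaches `d`" each have probability $1/2$, but they are disjoint.

### 3.2 The Independence Condition

For a conjunct $B$ in a clause with head $\tau$, follow the dependency graph from $B$ without expanding $\tau$. Let $\operatorname{sc}_\tau(B)$ consist of the trials encountered, together with $\tau$ if it is encountered. Thus the head is treated as one more primitive event.

**Independence condition:** For every clause $\tau\leftarrow B_1,\dots,B_k$, the sets $\operatorname{sc}_\tau(B_1),\dots,\operatorname{sc}_\tau(B_k)$ are pairwise disjoint.

The condition can be checked by graph search. In an acyclic graph it says that conjuncts use different trials. This is how independence arises in Sato and Kameya's programs for HMMs, PCFGs and Bayesian networks. In a cyclic graph it also implies that at most one conjunct of each clause leads back to its head.

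The program above satisfies the condition whenever the definitions of `link` do. So does every DNNF circuit, written as clauses. So does the usual reachability program with one independent switch per arc.

### 3.3 Nested Networks

A *nested network* is a finite sequence of *gates*. A gate $g$ is a directed multigraph with a source $s_g$ and a final vertex $f_g\ne s_g$. It has no loops and no arcs into its source, and its arcs have a fixed order. Each arc is labeled with $\top$ (true), an `msw` atom or an earlier gate.

Under an assignment $x$, an arc is *open* if its label is true. Let $d_g(v,x)$ be the distance from $s_g$ to $v$ along open arcs. The gate is true if $d_g(f_g,x)<\infty$.

The *scope* $\operatorname{sc}(\cdot)$ of a gate or arc is the set of trials occurring in it, directly or through labels. We require gates to have nonempty scope. An arc $e=(u,w)$ *precedes* a vertex $v$, written $e\prec v$, if some walk from $w$ to $v$ avoids $u$. The walk may be empty and need not be open. Our last requirement is that, in every gate,
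$$e\prec\operatorname{tail}(e')\quad\Longrightarrow\quad\operatorname{sc}(e)\cap\operatorname{sc}(e')=\emptyset.\tag{4}$$
In particular, the arcs of a simple path have pairwise disjoint scopes. Arcs with a common tail may share trials freely.

**Proposition 3.1** *A support graph of size $S$ satisfying the independence condition can be converted in polynomial time into a nested network with $O(S^2)$ vertices and arcs, in which each table atom is represented by a gate or a constant.*

(Proof) Process the strongly connected components of the dependency graph from the bottom up. Call a conjunct *recursive* if it is in the component of its head. Each clause has at most one recursive conjunct.

For a clause $c$, form a gate $K_c$ consisting of a path labeled with its nonrecursive conjuncts. If there are none, use one arc labeled $\top$. The independence condition gives (4) for $K_c$.

For an atom $a$, form a gate whose vertices are the atoms of its component and a new final vertex. Its source is $a$. Each clause $c$ with head $u$ in the component gives an arc labeled $K_c$. This arc goes from $u$ to the recursive conjunct of $c$, or to the final vertex if there is none. Following recursive conjuncts down a finite proof shows that $a$ is true exactly when the final vertex is reachable. Loops and arcs into $a$ can be deleted.

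Suppose $e=(u,w)$ precedes the tail of $e'$. Then $\operatorname{sc}(e')\subseteq\operatorname{sc}_u(w)$, whereas $\operatorname{sc}(e)$ comes from the other conjuncts of the clause for $e$. This proves (4).

Finally, evaluate any gate with empty scope, and either delete the arcs carrying it or relabel them $\top$. The gates $K_c$ have total size $O(S)$, and each of the at most $S$ other gates has size $O(S)$. Q.E.D.

## 4. Approximating Inside Probabilities

Fix a nested network with $M$ vertices and arcs in total and at most $D$ vertices in each gate. In this section $\mu$ may be any product distribution, and $u,v,w$ denote vertices. We disregard assignments of probability zero.

A *type* is a triple $(g,\ell,v)$ with $v\ne s_g$ and $1\le\ell<D$. Order the types by gate, then by $\ell$, then by vertex. We shall estimate
$$r(g,\ell,v)=\mu\{x:d_g(v,x)\le\ell\}.$$
We use the same notation for the trivial cases $\ell=0$ and $v=s_g$. The probability of a gate $g$ is $r(g,D-1,f_g)$.

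### 4.1 Records

The *search for $v$* in $g$ is a breadth-first search from $s_g$ that uses only arcs preceding $v$. To expand a layer, it reads every trial in the scope of every such arc leaving that layer. It stops when the next layer contains $v$ or is empty. Let $h_v(x)$ be the partial assignment it reads on input $x$, and put $h_{s_g}(x)=\emptyset$.

If $d_g(v,x)=\ell$ with $1\le\ell<\infty$, the *entering arc* of $v$ is the first open arc $(u,v)$ with $d_g(u,x)=\ell-1$.

**Lemma 4.1**

1. *If $x'$ extends $h_v(x)$, then $h_v(x')=h_v(x)$ and $d_g(v,x')=d_g(v,x)$.*
2. *If $d_g(v,x)=\ell<\infty$, every trial read belongs to an arc that precedes $v$ and whose tail has distance less than $\ell$.*
3. *The entering arc $e=(u,v)$ is determined by $h_v(x)$. Moreover, $h_v(x)$ extends $h_u(x)$ and assigns all of $\operatorname{sc}(e)$.*

(Proof) All arcs of a shortest open path to $v$ precede $v$, so the search finds the true distance of $v$. Its course depends only on the values it reads. This gives (1). Part (2) holds because only layers $0,\dots,\ell-1$ are expanded.

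An open arc into $v$ has a tail at distance $\ell-1$ exactly when that tail is in layer $\ell-1$ of the search. Hence the search determines $e$ and reads its scope.

Now consider an arc examined in the search for $u$. Its tail has distance at most $\ell-2$, so the tail is not $v$. Since the arc precedes $u$, appending $e$ shows that it precedes $v$. By induction on layers, the search for $v$ also examines this arc, in the same round or earlier. Q.E.D.

A *record* of type $(g,\ell,v)$ is a tuple $b=(g,\ell,v,h_v(x))$ with $d_g(v,x)=\ell$. Its *domain* is the set of trials it assigns. Its *weight* $\mu(b)$ is the probability of extending its partial assignment. By Lemma 4.1, the records of this type partition the event $d_g(v,\cdot)=\ell$.

A record with entering arc $e=(u,v)$ determines two *parts*.

- Its left part is the record $(g,\ell-1,u,h_u(x))$. If $u=s_g$, it is the empty assignment.
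- Its right part is the record of $f_c$ under $x$ if $e$ is labeled with a gate $c$. For an `msw` label it is the assignment to one trial that makes the label true. For $\top$ it is the empty assignment.

Parts that are not records are called *seeds*, and their domains and weights are defined in the same way. A record extends both its parts. Taking parts repeatedly produces the *tree* of $b$. Let $\Gamma(b)$ be the set of records in this tree, including $b$. For a seed, $\Gamma$ is empty.

**Lemma 4.2**

1. *Let $e$ be any arc leaving $u$ in $g$. Let $a$ be any record of $u$, or the empty seed if $u=s_g$. Let $a'$ be any record of the final vertex of the label of $e$, or the seed of that label. Then $a$ and $a'$ have disjoint domains, and no gate occurs in both $\Gamma(a)$ and $\Gamma(a')$.*
2. *In the tree of a record, incomparable nodes have disjoint domains, and incomparable records belong to different gates. No record occurs twice, and there are at most $M$ records.*

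(Proof) The domain of $a$ is disjoint from $\operatorname{sc}(e)$ by Lemma 4.1(2) and (4). The domain of $a'$ is contained in $\operatorname{sc}(e)$.

The successive left parts of $a$ trace a shortest open path to $u$. Every gate in $\Gamma(a)$ other than $g$ has its scope inside that of an arc on this path, and hence disjoint from $\operatorname{sc}(e)$. Every gate in $\Gamma(a')$ is earlier than $g$ and has nonempty scope inside $\operatorname{sc}(e)$. This proves (1).

For two incomparable nodes, apply (1) at their lowest common ancestor. It follows also that the records of any one gate lie on a single chain of left parts. Their vertices are distinct, which gives the last two claims. Q.E.D.

A *forest* is a set $C$ of records whose sets $\Gamma(a)$, $a\in C$, are pairwise disjoint. Write $\Gamma(C)$ for their union. The forests inside $\Gamma(b)$ are the sets of pairwise incomparable records in the tree of $b$.

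### 4.2 The Bypass Inequality

Our algorithm will reuse sampled records, so we must bound the influence of any one record. The following inequality takes the place of positive correlation.

Adding a *bypass* of type $(g,\ell,v)$ means adding to $g$ a new path of $\ell$ arcs from $s_g$ to $v$, all labeled $\top$. The result is again a nested network. Indeed, the new arcs have empty scope, and precedence between old arcs and old vertices is unchanged because no arc enters the source.

**Lemma 4.3** *Let $E$ be the event $d_{g_0}(v_0,\cdot)\le m$. Let $E'$ be the corresponding event after a bypass of type $(g,\ell,v)$ is added to a gate $g$ with at most $D$ vertices. Then*
$$r(g,\ell,v)\,\mu(E')\le D\,\mu(E),$$
*where $r$ is computed before the addition.*

(Proof) Draw $x$ and $y$ independently from $\mu$. For each old vertex $u$ of $g$, let $z^u$ agree with $x$ on the domain of $h_u(x)$ and with $y$ elsewhere. Searches and distances refer to the network before the addition. By Lemma 4.1(1), conditioning on $h_u(x)=h$ is the same as conditioning on $x$ extending $h$. Therefore each $z^u$ has distribution $\mu$.

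Suppose $d_g(v,x)\le\ell$ and $y\in E'$. We show that some $z^u$ lies in $E$. The lemma then follows from the union bound.

Choose a certificate for $y\in E'$. It consists of a simple open path of length at most $m$ in $g_0$ and, recursively, a simple open path for each gate label used. If it avoids the bypass, then $z^{s_g}=y\in E$.

Suppose it uses the bypass. Different arcs of a path have disjoint scopes, and $g$ has nonempty scope. Hence $g$ occurs exactly once in the certificate, and the certificate outside this occurrence uses no trial of $\operatorname{sc}(g)$. The path in $g$ consists of the bypass followed by a path $Q$ of old arcs starting at $v$.

Choose a vertex $u$ of $Q$ minimizing $j=d_g(u,x)$. Then $j\le\ell$, and $d_g(u,z^u)=j$ by Lemma 4.1(1).

Every trial assigned by $h_u(x)$ belongs to an arc $e\prec u$ whose tail has distance less than $j$ under $x$. That tail is not on $Q$, by the choice of $u$. Thus $e$ precedes every vertex of $Q$ from $u$ onwards. By (4), the arcs of $Q$ after $u$ use no trial assigned by $h_u(x)$. They remain open under $z^u$.

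Under $z^u$, the end of $Q$ is consequently reachable without the bypass in at most $\ell+|Q|$ steps. The rest of the certificate remains valid, because $z^u$ and $y$ agree outside $\operatorname{sc}(g)$. Hence $z^u\in E$. Q.E.D.

Fix a target type $(g_0,m,v_0)$, let $E$ be its event as above, and put $r=\mu(E)$. For $x\in E$, let $b(x)$ be the record of $v_0$ under $x$. For a record $a$, let $r_a$ be the value of $r(\cdot)$ at its type.

**Lemma 4.4** *For a forest $C$, the set $X_C=\{x\in E:C\subseteq\Gamma(b(x))\}$ satisfies*
$$\mu(X_C)\le r\prod_{a\in C}\frac{D\,\mu(a)}{r_a}.$$

(Proof) Assume $X_C$ is nonempty. By Lemma 4.2, the members of $C$ have disjoint domains and belong to different gates. Let $U$ be the union of their domains. Let $\widetilde X_C$ consist of the assignments that agree outside $U$ with some member of $X_C$. Every member of $X_C$ extends every $a\in C$, so
$$\mu(X_C)=\mu(\widetilde X_C)\prod_{a\in C}\mu(a).$$

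Add a bypass for the type of each $a\in C$, and let $E^C$ be the resulting target event. We claim that $\widetilde X_C\subseteq E^C$.

Let $x'$ agree outside $U$ with $x\in X_C$, and cut the tree of $b(x)$ off below $C$. We show by induction that each remaining record of type $(g,\ell,v)$ satisfies $d_g(v,x')\le\ell$ in the enlarged network. For a member of $C$, the bypass gives this bound. For any other record, the left part bounds the distance of the tail of its entering arc by $\ell-1$, and the right part makes that arc open. Here a remaining `msw` seed is still true: it is incomparable with every member of $C$, so its trial is outside $U$. The bound at the root proves the claim.

Now add the bypasses one at a time and apply Lemma 4.3. Each gate is enlarged at most once, and earlier additions can only increase $r_a$. Hence $\mu(E^C)\le r\prod_{a\in C}(D/r_a)$. Q.E.D.

### 4.3 The Estimator

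Let $p(e)$ be the probability that arc $e$ is open. Suppose that every type $\phi=(g,\ell,v)$ up to the target has a fixed *scale* $\rho(\phi)\ge0$ satisfying
$$\rho(\phi)\le4r(\phi),\qquad \rho(\phi)\ge\tfrac14\,r(g,\ell-1,u)\,p(e)\quad\text{for every arc }e=(u,v).\tag{5}$$
We construct the scales in Section 4.4. If $\rho(\phi)=0$, then $r(\phi)=0$ and there are no records of this type.

A *pool* is a list of records or seeds with masses, and $|A|$ is the total mass of a pool $A$. The pool of $(g,0,s_g)$ contains the empty seed with mass 1. The pool of $\top$ or an `msw` label contains its seed, with its weight as mass. The pool of a gate label $c$ is the union of the pools of the types $(c,\ell,f_c)$. All other pools start empty. The parameter $\kappa$ controls the number of samples.

```
procedure estimate(g0, m, v0, κ)
  for each type φ = (g,ℓ,v) up to (g0,m,v0) with ρ(φ) > 0, in order
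    for each arc e = (u,v) of g
      A := pool of (g,ℓ-1,u);  B := pool of the label of e
      repeat Poisson(κ|A||B| / ρ(φ)) times            % one proposal
        draw a from A and a' from B, in proportion to mass
        extend a and a' to an assignment x by fresh draws from μ
        if d_g(v,x) = ℓ and e is the entering arc of v then
          add (g,ℓ,v,h_v(x)) to the pool of φ, with mass ρ(φ)/κ
  return the total mass of the pools of (g0,ℓ,v0), 1 ≤ ℓ ≤ m
```

The extension step is well defined by Lemma 4.2(1).

For a record $b$ of type $\phi$, put $\pi_b=\kappa\mu(b)/\rho(\phi)$. Let $Y_b$ be its number of copies divided by $\pi_b$, so that their total mass is $\mu(b)Y_b$. Put $Y=1$ for seeds, and $Y_C=\prod_{a\in C}Y_a$ for a forest $C$.

By Lemma 4.1, a proposal can produce $b$ only by using its entering arc and its parts $a,a'$. Given these choices, it produces $b$ with probability $\mu(b)/(\mu(a)\mu(a'))$. By Poisson thinning, conditionally on earlier pools, the numbers of copies of the records of one type are independent, and
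$$\pi_bY_b\sim\operatorname{Poisson}(\pi_bY_aY_{a'}).\tag{6}$$

**Lemma 4.5** *For forests $F,F'$ of records of the types processed,*
$$\mathbb E[Y_FY_{F'}]=\sum_C\prod_{a\in C}\pi_a^{-1},$$
*where $C$ ranges over all forests in $\Gamma(F)\cap\Gamma(F')$, including the empty one. In particular $\mathbb E Y_F=1$.*

(Proof) Order the records compatibly with their types, and use induction on $|\Gamma(F)|+|\Gamma(F')|$. The case of two empty forests is immediate. Otherwise let $b$ be the last record of $F\cup F'$, and let $R$ be the set of its parts that are records. Replacing $b$ by $R$ in a forest gives a forest. By (6), conditionally on earlier records, $Y_b$ has mean $Y_R$ and second moment $Y_R^2+Y_R/\pi_b$.

If $b$ belongs to only one forest, replace it by $R$ there. The expectation is unchanged. So is $\Gamma(F)\cap\Gamma(F')$, because $b$ is too late to occur in a tree of the other forest.

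If $b$ belongs to both, put $F_0=F\setminus\{b\}$ and $F'_0=F'\setminus\{b\}$. Then
$$\mathbb E[Y_FY_{F'}]=\mathbb E[Y_{F_0\cup R}Y_{F'_0\cup R}]+\pi_b^{-1}\,\mathbb E[Y_{F_0\cup R}Y_{F'_0}].$$
By induction, the first term accounts for the forests not containing $b$. Since $\Gamma(b)$ is disjoint from $\Gamma(F'_0)$, the last expectation sums over the forests in $\Gamma(F_0)\cap\Gamma(F'_0)$. Adding $b$ to these gives exactly the forests containing $b$. Q.E.D.

**Proposition 4.1** *Under (5), the output $\widehat r$ satisfies*
$$\mathbb E\,\widehat r=r,\qquad\mathbb E\,\widehat r^{\,2}\le r^2(1+4D/\kappa)^M.$$
*The expected number of proposals is at most $4\kappa DM$.*

(Proof) We have $\widehat r=\sum_b\mu(b)Y_b$, summed over records that partition $E$. Thus its mean is $r$. By Lemma 4.5,
$$\mathbb E\,\widehat r^{\,2}=\sum_b\mu(b)\sum_{\text{forests }C\subseteq\Gamma(b)}\mu(X_C)\prod_{a\in C}\pi_a^{-1}.$$
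Condition (5) gives $\pi_a^{-1}\le4r_a/(\kappa\mu(a))$. By Lemma 4.4, each term of the inner sum is at most $r(4D/\kappa)^{|C|}$. Since $|\Gamma(b)|\le M$, the second moment bound follows.

For a given arc $e=(u,v)$ and length $\ell$, Lemmas 4.2(1) and 4.5 give
$$\mathbb E\bigl[|A||B|\bigr]=\mu\{d_g(u,\cdot)=\ell-1\}\,p(e)\le4\rho(\phi).$$
Each of the at most $DM$ such pairs therefore causes at most $4\kappa$ proposals in expectation. Q.E.D.

### 4.4 The Approximation Scheme

**Theorem 4.1** *Let $G$ have a finite support graph satisfying the independence condition. Give its trials any rational product distribution, and let $\xi,\delta\in(0,1)$. A randomized algorithm estimates the probability of $G$ within a factor $1\pm\xi$ with probability at least $1-\delta$. Its running time is polynomial in the input length, $1/\xi$ and $\log(1/\delta)$.*

*On a nested network it uses $O\bigl((D^3M^4+D^2M^3\xi^{-2})\log(M/\delta)\bigr)$ arithmetic operations and random draws.*

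(Proof) Apply Proposition 3.1, and suppose first that the scales are available. Take $\kappa=\lceil80DM/\xi^2\rceil$. By Proposition 4.1,
$$\operatorname{Var}\widehat r\le r^2(e^{\xi^2/20}-1)\le r^2\xi^2/10.$$
Abort a run, returning 0, if it needs more than $40\kappa DM$ proposals. By the inequalities of Chebyshev and Markov, a run finishes with relative error at most $\xi$ with probability at least $4/5$. The median of $O(\log(1/\delta'))$ runs fails with probability at most $\delta'$.

Compute the relation $\prec$ beforehand. Each proposal then takes $O(M)$ operations: draw the trials, evaluate the gates in order, and perform one search. A run therefore costs $O(D^2M^3\xi^{-2})$.

To construct the scales, process the types in order. Suppose all earlier values of $r$ have estimates $\widetilde r$ correct within a factor 2. These supply estimates $\widetilde p(e)$ for gate labels. Use exact values for other labels and for the trivial cases of $r$. Set
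$$\rho(g,\ell,v)=\max_{e=(u,v)}\widetilde r(g,\ell-1,u)\,\widetilde p(e),$$
with an empty maximum equal to 0. The lower bounds in (5) are immediate. The event $d_g(u,\cdot)\le\ell-1$ depends only on arcs preceding $u$, so by (4) it is independent of the label of $e$. Hence $r(g,\ell-1,u)p(e)\le r(g,\ell,v)$, which gives the upper bound.

Now estimate $r(g,\ell,v)$ by fresh runs, with relative error $1/4$ and failure probability $\delta/(2DM)$. Round a nonzero result to a power of two within a factor $\sqrt2$. The rounded estimate is correct within a factor 2, so the construction continues. There are at most $DM$ types. A final estimate with error $\xi$ and failure probability $\delta/2$ gives the stated operation count.

While the estimates are accurate, all scales, masses and Poisson means are rationals of polynomial length. The finite random choices, including Poisson draws truncated at the proposal limit, can be simulated with fair bits to total variation error $2^{-k}$ in time polynomial in $k$, the limit and these lengths. Taking $k$ polynomially large absorbs their combined error. A clock enforces the time bound if an earlier estimate has failed. Q.E.D.

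## 5. Learning

### 5.1 The Approximate EM Algorithm

Each term of (1) equals
$$\frac{\theta_{i,v}\,P(G_t\mid\mathtt{msw}(i,n,v),\theta)}{P(G_t\mid\theta)}.$$
Conditioning on one trial gives another product distribution, so Theorem 4.1 applies to both probabilities. We thus have an FPRAS for every expected count.

Estimate these probabilities with relative error $\xi/20$, round the counts with the same relative error, and normalize for each switch. The resulting probability vectors satisfy
$$|\widehat q_{i,v}-q_{i,v}|\le\xi q_{i,v}.\tag{7}$$

Given $\varepsilon,\delta\in(0,1)$ and positive rational initial parameters $\theta^0$, put
$$\gamma=\frac{\varepsilon}{2N},\quad\alpha=\min\Bigl\{\frac{\gamma}{4\nu},\min_{i,v}\theta^0_{i,v}\Bigr\},\quad\Lambda=\lceil\log_2(1/\alpha)\rceil,\quad\xi=\frac{\alpha\gamma^2}{50N\Lambda},\quad K=\lfloor1/\xi\rfloor+1.$$

```
procedure learn(θ0, ε, δ)
  θ := θ0
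  repeat K times
    compute q̂ satisfying (7), with failure probability δ/K
    if q̂[i,v] ≤ (1+γ) θ[i,v] for all i,v then return θ
    θ[i,v] := max(α, q̂[i,v]/λ[i]), with λ[i] chosen to give sum 1
  return θ
```

The update is the M-step restricted to parameters at least $\alpha$. The stationarity guarantee below nevertheless concerns the unrestricted problem.

**Theorem 5.1** *Suppose the observed goals have finite support graphs satisfying the independence condition. Uniqueness, acyclic support and t-exclusiveness are not assumed. With probability at least $1-\delta$:*

1. *each update is within $\ell_1$-distance $\gamma$ of the exact EM update (1), for every switch;*
2. *each update increases $L$ by at least $\alpha\gamma^2/50$;*
3. *the returned parameters are ε-stationary.*

*The total time is polynomial in the input length, $1/\varepsilon$, $1/\min\theta^0_{i,v}$ and $\log(1/\delta)$. From uniform parameters there are $O(\nu N^4\varepsilon^{-3}\log(2\nu N/\varepsilon))$ updates.*

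(Proof) With probability at least $1-\delta$, (7) holds at every iteration. Assume it does. Note that $\gamma\le1/2$ and $\xi\le\gamma/2$.

The continuous function $\lambda\mapsto\sum_v\max(\alpha,\widehat q_{i,v}/\lambda)$ is at least 1 at $\lambda=1$. It is at most 1 at $\lambda=(1-\alpha\nu)^{-1}$. Thus $\lambda_i$ exists, can be found by sorting, and satisfies
$$1-\gamma/4\le1/\lambda_i\le1.$$
Let $\theta'$ be the updated parameters. A coordinate exceeds $\widehat q_{i,v}$ only when it equals $\alpha$. Therefore $\|\theta'_i-q_i\|_1\le2\alpha\nu+\xi\le\gamma$, proving (1).

For each coordinate, either $\widehat q_{i,v}=\lambda_i\theta'_{i,v}$, or else $\widehat q_{i,v}<\lambda_i\theta'_{i,v}$ and $\theta'_{i,v}=\alpha\le\theta_{i,v}$. Consequently
$$\sum_v\widehat q_{i,v}\ln\frac{\theta'_{i,v}}{\theta_{i,v}}\ \ge\ \lambda_i\sum_v\theta'_{i,v}\ln\frac{\theta'_{i,v}}{\theta_{i,v}}\ \ge\ \sum_v\Bigl(\sqrt{\theta'_{i,v}}-\sqrt{\theta_{i,v}}\Bigr)^2.\tag{8}$$
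The last step uses $\lambda_i\ge1$ and $\ln z\le2(\sqrt z-1)$.

An update occurs only if some coordinate has $\widehat q_{i,v}>(1+\gamma)\theta_{i,v}$. For that coordinate,
$$\theta'_{i,v}\ge(1+\gamma)(1-\gamma/4)\theta_{i,v}\ge(1+\gamma/2)\theta_{i,v}.$$
Its contribution to the right side of (8) is at least $\alpha\gamma^2/25$. Every logarithm in (2) has absolute value at most $\Lambda$. Combining (2), (7) and (8) gives
$$L(\theta')-L(\theta)\ge\alpha\gamma^2/25-N\xi\Lambda=\alpha\gamma^2/50.$$
This proves (2).

Each goal has a satisfying assignment, so $L(\theta^0)\ge-N\Lambda$. Since $L\le0$, there are at most $1/\xi<K$ updates, and the stopping test must succeed. At that point,
$$q_{i,v}/\theta_{i,v}\le(1+\gamma)/(1-\xi)\le1+2\gamma.$$
Equation (3) gives $\operatorname{gap}(\theta)\le2N\gamma=\varepsilon$.

An iteration makes at most $T+N\nu$ calls to Theorem 4.1. Nonzero counts are at least $\alpha^N$, and they are rounded to $O(\log(1/\xi))$ significant digits. Parameter lengths therefore stay polynomially bounded. For a uniform start, $\alpha=\gamma/(4\nu)$, and substitution in $1/\xi$ gives the stated number of updates. Q.E.D.

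### 5.2 Programs That Can Fail

Uniqueness is also violated when a run can fail and only successful runs are observed. Let $H$ be a goal expressing success, with each $G_t$ implying $H$. The appropriate objective is then
$$L_H(\theta)=\sum_t\ln P(G_t\mid H,\theta).$$
Enlarge every $J_t$ to contain the trials of $H$. Define $\zeta$ like $\eta$ in (1), with $H$ in place of each $G_t$. The likelihood equations are $\eta=\zeta$.

**Proposition 5.1** *Suppose $H$ and the observed goals have finite support graphs satisfying the independence condition. With probability at least $1-\delta$, one can find parameters with $\|\eta-\zeta\|_2\le\varepsilon$ by steps that each increase $L_H$. The time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

(Proof) Write $\theta_{i,v}\propto e^{\omega_{i,v}}$ and start at $\omega=0$. In these coordinates the gradient of $L_H$ is $\eta-\zeta$. Its Hessian is a difference of two sums of covariance matrices of count vectors. Each sum has norm at most $\sum_t|J_t|^2\le N^2$, so the Hessian has norm at most $N^2$.

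Use Theorem 4.1 to obtain a vector $\Delta$ within Euclidean distance $\varepsilon/4$ of the gradient. Rounding, including that of the exponentials, is included in this error. Stop if $\|\Delta\|_2\le3\varepsilon/4$. Otherwise add $\Delta/N^2$ to $\omega$. By Taylor's theorem, the increase is at least
$$\frac{\|\Delta\|_2^2-(\varepsilon/4)\|\Delta\|_2-\|\Delta\|_2^2/2}{N^2}\ge\frac{3\varepsilon^2}{32N^2}.$$
Initially $L_H\ge-N\ln\nu$, and always $L_H\le0$. Hence the number of steps and the magnitude of $\omega$ are polynomially bounded. Divide $\delta$ among the steps. Q.E.D.

## 6. Complexity of the Remaining Restrictions

Approximation in Theorem 4.1 cannot be replaced by exact computation in polynomial time unless #P-hard problems can be solved in that time. Our class contains both counting the satisfying assignments of a DNF formula and two-terminal reliability (Valiant, 1979). Independence is also essential, by a routine reduction.

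**Proposition 6.1** *Unless NP = RP, there is no FPRAS for programs that satisfy only uniqueness, finite support, acyclic support and t-exclusiveness.*

(Proof) Take a 3-CNF formula with $m$ clauses, each on three distinct variables. Use one fair trial for each variable. Give the atom $c_k$ seven t-explanations, one for each assignment satisfying the $k$-th clause. Add $\mathit{sat}\leftarrow c_1,\dots,c_m$. For each $k$, give $\mathit{unsat}$ a body consisting of $c_1,\dots,c_{k-1}$ and the assignment falsifying clause $k$.

Exactly one of the two observable atoms is true under every assignment. The graph is finite and acyclic, and the bodies for each head are exclusive. The probability of $\mathit{sat}$ is positive exactly when the formula is satisfiable. An FPRAS would put NP in BPP, which implies NP = RP. Q.E.D.

## 7. Related Work and Discussion

### 7.1 Related Work

Exact approaches to overlapping explanations compile them into decision diagrams or deterministic circuits (Ishihata, Kameya, Sato, & Minato, 2008; Fierens et al., 2015). They also apply without independence, but compilation can take exponential time and space. Sato and Meyer (2014) solve probability equations on cyclic explanation graphs. Their setting has exclusive explanations and fresh choices on repeated calls, unlike the example of Section 3.1. Learning with failure was studied by Cussens (2001) and by Sato, Kameya and Zhou (2005).

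Approximate counting of overlapping explanations goes back to the DNF algorithms of Karp, Luby and Madras (1989). Arenas, Croquevielle, Jayaram and Riveros (2021) treated nondeterministic automata. Meel and de Colnet (2026) treated DNNF circuits, and Vatsa and Eiers (2026) gave a simpler unbiased estimator that allows weights. Reliability was approximated first on acyclic graphs (Feng & Guo, 2024; Amarilli, van Bremen, Gaspard, & Meel, 2025) and then on general graphs (Feng, Fu, & Guo, 2026). Chen and Liu (2026) gave another approach through matroids, which extends to disjoint linkages.

| Polynomial-time method | Overlapping explanations | Cycles | Exclusive switch values | Nested subprograms |
|---|---|---|---|---|
| Graphical EM (exact) | no | no | yes | yes |
| DNNF approximation | yes | no | yes | yes |
| Two-terminal reliability | yes | yes | no | no |
| Theorem 4.1 | yes | yes | yes | yes |

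Several of our ideas come from this literature. Canonical derivations, sample reuse, and bounding variance by summing over shared subtrees follow Meel and de Colnet. The bound in Proposition 4.1 has the form obtained by Vatsa and Eiers. Continuing a graph search from saved states is central to the algorithm of Feng, Fu and Guo. Splicing two independent samples along a decision tree is a standard device (see O'Donnell, Saks, Schramm, & Servedio, 2005). Sampled E-steps go back to Wei and Tanner (1990), and the summation of gains in Theorem 5.1 is a standard argument (compare Kunstner, Kumar, & Schmidt, 2021).

The new ingredients are the search restricted to preceding arcs and Lemmas 4.3 and 4.4. The DNNF analysis replaces one satisfying assignment of a subcircuit by another. Inside a cycle, such a replacement can destroy the rest of the proof. The reliability analysis uses Harris's correlation inequality, which fails for exclusive switch values. Lemma 4.3 instead rejoins the proof at the vertex reached earliest. This costs a factor $D$ for each shared record, with no loss for the depth at which that record occurs.

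### 7.2 Limitations and Future Directions

Our polynomials have high degree, and we report no experiments. When all five original conditions hold, the exact linear-time iteration of the graphical EM algorithm is preferable. Theorem 5.1 guarantees approximate stationarity, not a local or global maximum.

Our independence condition is structural. Sato and Kameya state theirs as an identity between probabilities, and we do not cover programs in which that identity holds despite shared trials. Our condition also allows only one recursive conjunct per ground clause. It would be interesting to know whether, for arbitrary multi-valued switches, it suffices that no loop-free proof uses a trial twice.

## 8. Conclusion

Finite support and structural independence suffice to approximate goal probabilities and expected counts in polynomial time. The resulting EM algorithm increases the likelihood and reaches an approximately stationary point in polynomial total time, with high probability. Overlapping explanations, cyclic recursion and exclusive switch values can all occur in the same program, at any depth of nesting.
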